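\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bJ}{\bar{J}}

\begin{document}

\title{Reusable Secret Key-based Authentication With Arbitrarily Correlated Enrollments for Vector Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret key-based authentication in which one stateless encoder is run on $t$ readings of a memoryless vector Gaussian identifier. The readings may be correlated in an arbitrary way. Any $r$ of the $t$ keys must remain jointly secret from a passive eavesdropper who has correlated side information and all the helper data. For every fixed $1\le r\le t$, and with public salts that are not charged to storage, we determine the capacity regions of secret-key, storage, and privacy-leakage rates for the generated and chosen secret models. One Gaussian auxiliary random variable suffices. For $r=t\ge2$, the total key capacity is a sum of R\'enyi divergences of order $t/(t-1)$. For $r=1$ and scalar sources, reuse costs nothing up to an explicit key rate and is impossible above it. The converse applies to every encoder and rests on a Hamilton--Jacobi equation for the information leaked by randomly rotated readings.
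\end{abstract}

\section{Introduction}

A secret key-based authentication (SKA) system derives a key and public helper data from a biometric or physical identifier, and later recovers the key from a noisy measurement. For a single enrollment, its limits are well understood. The trade-off between key and privacy leakage was found in \cite{iw,lhp}, and an eavesdropper with side information was added in \cite{kc}. Yachongka, Yagi, and Oohama \cite{yyo} solved the scalar Gaussian case under strong secrecy for the generated secret (GS) and chosen secret (CS) models. They showed that one auxiliary random variable (RV) is enough, and proposed vector sources as the next problem. Without the privacy constraint, vector Gaussian sources were treated in \cite{wo,lcv}.

An identifier cannot be replaced, however, so it is enrolled many times, by services that do not coordinate. A system that is secure for one enrollment can fail after two \cite{boyen,stp}. Boyen \cite{boyen} therefore introduced \emph{reusability}, against outsiders, who see only helper data, and against insiders, who also obtain keys. Canetti et al.\ \cite{cfprs} required security for \emph{every} correlation among the readings, since the designer does not know how readings taken by different sensors are related. Their reusable construction is computationally secure. Information-theoretic constructions under this definition are given in \cite{pjs} for certain structured sources.

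Existing analyses of the limits of multiple enrollments fix the joint law of the readings. They include jointly and incrementally designed systems \cite{lhp}, linear codes \cite{wrdi}, and repeated noisy measurements of a hidden source \cite{kw,gunlu}. To our knowledge, the capacity under arbitrary correlation has not been determined for any noisy source. The main obstacle is the converse. If the readings are identical, the encoder can publish the same helper data every time. One has to find a correlation that defeats every encoder, and then compute exactly how much it leaks.

We solve this problem for Gaussian sources. There are $t$ enrollments, and any $r$ keys must be jointly secret. Thus $r=1$ is outsider security and $r=t$ corresponds to the requirement of \cite{cfprs}. The numbers $t$ and $r$ are fixed as the block length grows, and each enrollment may use a public salt free of charge. Our contributions are the following.
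\begin{itemize}
\item We characterize the capacity regions of the GS and CS models for vector Gaussian sources and all $1\le r\le t$, with no degradedness assumption.
\item For $r=t\ge2$, we express the key capacity through R\'enyi divergences. Whenever the single-enrollment capacity is positive, the $t$ keys together fall strictly short of it.
\item For $r=1$ and scalar sources, we show that the regions are those of \cite{yyo}, cut off at an explicit key rate. This rate decays like $1/t$, even though no key is ever exposed.
\end{itemize}

The attack in the converse uses readings that nearly coincide after random rotations. Reeves \cite{reeves} conjectured formulas for the mutual information of such rotated systems. We do not assume them, and prove what is needed for arbitrary encoders, whose information densities need not concentrate. The proof borrows the idea of adding one random measurement at a time from \cite{rp}, the Hamilton--Jacobi viewpoint from \cite{mourrat}, and the classical uniqueness argument for semiconcave solutions \cite[Sec.~3.3]{evans}. Achievability relies on an extremal inequality: for Gaussian test channels, identical readings are the worst case among all couplings.

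\section{System Models and Problem Formulations}

\subsection{System Models}

Logarithms are natural, $[a]$ is the diagonal matrix with diagonal $a$, and vectors are compared coordinatewise. Let $(X,Y,Z)$ be zero-mean jointly Gaussian vectors with $X\in\R^d$. We assume that the conditional covariances $\Sigma_{X|Y}$ and $\Sigma_{X|Z}$ are positive definite. The identifier $X^n$, the decoder's measurement $Y^n$, and the eavesdropper's side information $Z^n$ are i.i.d.\ copies of this triple.

Each enrollment draws a fresh \emph{salt} $B$, which is a public RV independent of the sources. Its law is part of the code, its size is unrestricted, and it is not counted as storage. In the GS model, the encoder maps $(X^n,B)$ to a key $S\in[1:M_S]$ and helper data $J\in[1:M_J]$. In the CS model, $S$ is uniform and independent of the sources and the salt, and the encoder maps $(X^n,S,B)$ to $J$. Encoders may use private randomness. The decoder computes $\widehat S$ from $(Y^n,J,B)$.

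A \emph{coupling} is any joint law of $(X_1^n,\dots,X_t^n,Z^n)$ under which each $(X_k^n,Z^n)$ is distributed as $(X^n,Z^n)$. It need not be Gaussian or memoryless, and it may depend on the code. The same encoder is applied to each reading $X_k^n$, with independent salts, private randomness, and chosen keys. This produces $(S_k,J_k,B_k)$ for $k\in[1:t]$.

\subsection{Problem Formulations}

Fix integers $1\le r\le t$.

\begin{Definition}\label{def1}
A tuple $(R_S,R_J,R_L)\in\R_+^3$ is $(t,r)$-achievable for the GS model if, for every $\delta>0$ and all large $n$, some code satisfies
\begin{align}
\Pr\{\widehat S\ne S\}&\le\delta, &&\text{(error probability)}\\
\log M_S&\ge n(R_S-\delta), &&\text{(secret-key)}\\
\log M_J&\le n(R_J+\delta), &&\text{(storage)}\\
I(X^n;J,B,Z^n)&\le n(R_L+\delta), &&\text{(privacy-leakage)}
\end{align}
and, for every coupling,
\begin{align}
r\log M_S-H(S_{1:r}|J_{1:t},B_{1:t},Z^n)\le\delta.\qquad\text{(reusability)}\label{reuse}
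\end{align}
The capacity region $\mathcal R_G(t,r)$ is the closure of the set of such tuples.
\end{Definition}

\begin{Definition}
The capacity region $\mathcal R_C(t,r)$ is defined by the same conditions for codes of the CS model.
\end{Definition}

All rates are per enrollment. By symmetry, \eqref{reuse} covers any $r$ keys, so each key stays uniform and strongly secret after $r-1$ others are exposed. For $t=r=1$, it is the strong secrecy condition of \cite{yyo} together with key uniformity.

\section{Statement of Main Results}

Let $\gamma_1,\dots,\gamma_d>0$ be the eigenvalues of $\Sigma_{X|Z}\Sigma_{X|Y}^{-1}$. After an invertible linear change of $X$, we may assume that
\begin{align}
\Sigma_{X|Z}=I,\qquad \Sigma_{X|Y}=[\gamma]^{-1}.
\end{align}
For $a\in\R_+^d$, let $U=[a]^{1/2}X+N$ with independent standard Gaussian noise $N$. Let $U_1,U_2,\dots$ be conditionally independent copies of $U$ given $X$. Define
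\begin{align}
\sigma(a)&=I(X;U|Y)=\frac12\sum_j\log(1+a_j/\gamma_j),\\
\iota_m(a)&=I(X;U_{1:m}|Z)=\frac12\sum_j\log(1+ma_j),\\
\kappa_m(a)&=\iota_m(a)-m\sigma(a).
\end{align}

\begin{Theorem}\label{th1}
For the model of Section II and all $1\le r\le t$,
\begin{align}
\mathcal R_G(t,r)=\bigcup_{a\in\R_+^d}\big\{(R_S,R_J,R_L)\in\R_+^3:~&rR_S\le\min\{\kappa_r(a),\kappa_t(a)\},\nonumber\\
&R_J\ge\sigma(a),~~R_L\ge\sigma(a)+I(X;Z)\big\},\\
\mathcal R_C(t,r)=\bigcup_{a\in\R_+^d}\big\{(R_S,R_J,R_L)\in\R_+^3:~&rR_S\le\min\{\kappa_r(a),\kappa_t(a)\},\nonumber\\
&R_J\ge\sigma(a)+R_S,~~R_L\ge\sigma(a)+I(X;Z)\big\}.
\end{align}
The regions are unchanged if $\delta$ in \eqref{reuse} is replaced by $n\delta$.
\end{Theorem}

Theorem \ref{th1} is proved in Appendix A, using two lemmas established in Appendix B. Let $C_{t,r}$ be the supremum of $R_S$ over either region. For $p\ge1$, put
\begin{align}
\Psi_m(p)=\sup_{c\ge0}\Big\{\frac12\log(1+mc)-\frac m2\log(1+c/p)\Big\}.\label{psi}
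\end{align}
The derivative in $c$ has the sign of $p-1-(m-1)c$. Hence $c$ attains the supremum whenever $p=1+(m-1)c$.

\begin{Corollary}\label{cor1}
Let $t\ge2$.
\begin{enumerate}
\item For $r=t$, we have $tC_{t,t}=\sum_{j:\gamma_j>1}\Psi_t(\gamma_j)$, where
\begin{align}
\Psi_t(p)=\frac t2\log p-\frac{t-1}2\log\frac{tp-1}{t-1}
=D_{t/(t-1)}\big(\mathcal N(0,1/p)\,\|\,\mathcal N(0,1)\big)\label{renyi}
\end{align}
and $D_{t/(t-1)}$ is the R\'enyi divergence of order $t/(t-1)$.
\item Let $r=1$, $d=1$, and $\gamma>1$. Let $a_t$ be the unique positive root of $1+ta=(1+a)(1+a/\gamma)^{t-1}$. Then, in both models,
\begin{align}
\mathcal R(t,1)=\mathcal R(1,1)\cap\{R_S\le C_{t,1}\},\qquad C_{t,1}=\frac12\log\frac{1+a_t}{1+a_t/\gamma}.\label{cut}
\end{align}
As $t\to\infty$, $tC_{t,1}\to\frac x2(1-1/\gamma)$, where $x>0$ solves $1+x=e^{x/\gamma}$.
\end{enumerate}
\end{Corollary}

The proof of Corollary \ref{cor1} is in Appendix C.

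The single-enrollment capacity is $C_{1,1}=\sum_{j:\gamma_j>1}\frac12\log\gamma_j$, which corresponds to order $\infty$ in \eqref{renyi}. Coordinated services holding the same reading could divide this amount among themselves. Without coordination, the total decreases strictly with $t$ to the relative entropy $\sum_{j:\gamma_j>1}\frac12(\log\gamma_j-1+1/\gamma_j)$. The loss is severe when the decoder's advantage is small. For $d=1$ and $\gamma=1+\epsilon$, a second enrollment lowers the total from order $\epsilon$ to order $\epsilon^2$.

In the scalar model of \cite{yyo}, the decoder and the eavesdropper have correlation coefficients $\rho_1$ and $\rho_2$, so $\gamma=(1-\rho_2^2)/(1-\rho_1^2)$. With $a=(1-\rho_2^2)(1-\alpha)/\alpha$, the case $t=1$ of Theorem \ref{th1} gives the parametric regions of \cite[Corollary 1]{yyo}. By \eqref{cut}, every point of those regions with $R_S\le C_{t,1}$ remains achievable against outsiders after $t$ enrollments. No amount of storage or leakage gives a larger key rate. For example, $\rho_1^2=0.95$ and $\rho_2^2=0.5$ give $C_{1,1}\approx1.66$, $C_{3,1}\approx1.09$, and $C_{3,3}\approx0.37$ bits.

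\section{Conclusion}

We determined the capacity regions of salted SKA systems that enroll a vector Gaussian identifier a fixed number of times from arbitrarily correlated readings. A single Gaussian auxiliary RV is optimal for every number of exposed keys. Our codes use large salts and are not efficient. Efficient codes with short salts, and the corresponding regions for discrete sources, are left open.

\appendices
\section{Proof of Theorem \ref{th1}}

\subsection{Converse Part}

Take a sequence of codes with $\delta\to0$, and allow $o(n)$ on the right of \eqref{reuse}. We pass to subsequences without comment. Write $\bJ=(J,B)$ and $W=(S,\bJ)$. By \eqref{reuse}, $H(S|\bJ,Z^n)=\log M_S-o(n)$. Fano's inequality then gives $\log M_S\le nI(X;Y)+o(n)$. We may thus assume that $\frac1n\log M_S\to R\in[R_S,\infty)$.

\medskip\noindent{\em Storage and Privacy-Leakage}:
Let $\Xi_j\in\R^n$ be the $j$th component of $X^n-\E[X^n|Z^n]$. These are independent standard Gaussian vectors, independent of $Z^n$. For $p\in[1,\infty)^d$, let
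\[
V_p=\big(\sqrt{p_j-1}\,\Xi_j+G_j\big)_{j\le d},
\]
where $G$ is independent standard Gaussian noise. Given $(Z^n,V_p)$, each symbol of $X^n$ has covariance $[p]^{-1}$. Put $\gamma_j^+=\max\{\gamma_j,1\}$ and $\tilde Y=(Z^n,V_{\gamma^+})$. Since $[\gamma^+]^{-1}\preceq\Sigma_{X|Y}$, the channel to $Y^n$ is a stochastically degraded version of the channel to $\tilde Y$. Hence $H(S|\bJ,\tilde Y)=o(n)$, and
\[
I(W;X^n|\tilde Y)\le I(\bJ;X^n|Z^n)+o(n)\le n\min\{R_J,\,R_L-I(X;Z)\}+o(n).
\]
In the CS model, we also have
\[
I(W;X^n|\tilde Y)\le H(J|S,B,\tilde Y)=H(J|B,\tilde Y)-I(S;J|B,\tilde Y)\le n(R_J-R)+o(n).
\]
Let $\sigma_0=\lim\frac1nI(W;X^n|\tilde Y)$. It remains to find $a\in\R_+^d$ with
\begin{align}
\sigma(a)\le\sigma_0,\qquad rR\le\kappa_m(a)\quad\text{for }m\in\{r,t\}.\label{goal}
\end{align}

\medskip\noindent{\em Leakage Profiles}:
Let $x_j=\sqrt n\,\Xi_j/|\Xi_j|$, which is uniform on the sphere $\mathbb S$ of radius $\sqrt n$. For $D\in\{\bJ,W\}$, let $\mu_D$ be the conditional law of $x=(x_j)_j$ given $(D,Z^n)$. With $h_j=p_j-1$, define the random function
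\begin{align}
\lambda_{D,n}(p)=\frac12\sum_j\log p_j+\frac1n\E_G\log\int e^{\sum_j\left(\sqrt{h_j}G_j\cdot(x'_j-x_j)-\frac{h_j}2|x'_j-x_j|^2\right)}\mu_D(dx').\label{prof}
\end{align}
Here $\E_G$ averages over $G$ only. Let $\bar V_p$ be $V_p$ with $\Xi$ replaced by $x$. The last term of \eqref{prof} has mean $-\frac1n(h(\bar V_p|D,Z^n)-h(G))$.

Along the segment from a signal $A$ to a signal $A'$, the conditional entropy of the signal plus $G$ has derivative $\E[(A'-A)\cdot\hat G]$, where $\hat G$ is the posterior mean of $G$ (cf.\ \cite{pw}). This is at most $(nd\,\E|A'-A|^2)^{1/2}$ in absolute value. Since $\E|\Xi_j-x_j|^2=O(1)$, we get
\begin{align}
\E\lambda_{D,n}(p)=\frac1nI(D;V_p|Z^n)+o(1).\label{mean}
\end{align}

The functions \eqref{prof} vanish at $p=\mathbf 1$ and are uniformly Lipschitz, by \eqref{grad} below. They therefore lie in a compact set for locally uniform convergence. Let $\nu$ be a limit of the laws of $(\lambda_{\bJ,n},\lambda_{W,n})$, and write $(\lambda_J,\lambda_W)$ for a point of its support.

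Call a continuous function $\lambda$ on $[1,\infty)^d$ a \emph{profile} if its right partial derivatives have the form
\begin{align}
\partial_j\lambda(p)=\frac12\Big(\frac1{p_j}-\frac1{p_j+a_j(p)}\Big),\label{slope}
\end{align}
where each $a_j(p)\in[0,\infty]$ is nondecreasing in $p$. If $a(\cdot)$ is a constant $c$, the increment of $\lambda$ from $p$ to $q$ is
\[
\omega_c(p,q)=\frac12\sum_j\log\frac{1+c_j/p_j}{1+c_j/q_j}.
\]
The next lemma is a sample-path form of Costa's concavity of entropy power \cite{costa}.

\begin{Lemma}\label{lem1}
Every pair in the support of $\nu$ consists of two profiles, and their functions in \eqref{slope} satisfy $a^J\le a^W$.
\end{Lemma}

By Bayes' rule, $n(\lambda_{W,n}-\lambda_{\bJ,n})\le-\log P(S|\bJ,Z^n)$. The right side exceeds $\log M_S+\sqrt n$ with probability at most $e^{-\sqrt n}$. Thus $\lambda_W-\lambda_J\le R$ on the support. For $p\ge\gamma^+$, the $\nu$-mean of this difference equals $R$ by \eqref{mean}. Therefore, on the support,
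\begin{align}
\lambda_W(p)-\lambda_J(p)=R\quad\text{for all }p\ge\gamma^+.\label{gap}
\end{align}
Also by \eqref{mean}, the $\nu$-mean of $\lambda_W(p)-\lambda_W(\gamma^+)$ is at most $\sigma_0$. By monotone convergence, we can fix a pair in the support with
\begin{align}
\sup_p\lambda_W(p)-\lambda_W(\gamma^+)\le\sigma_0.\label{stor}
\end{align}
Reusability enters through the following lemma.

\begin{Lemma}\label{lem2}
Let $(\lambda_J,\lambda_W)$ lie in the support of $\nu$, with $\lambda_W$ bounded. There is $b\in\R_+^d$ with the following property. Put $p^*=\mathbf 1+(t-1)b$. For all $p\ge p^*$ and $m\in\{r,t\}$, we have $a^J(p)\ge b$ and
\begin{align}
m\big(\lambda_W(p)-\lambda_J(p^*)-\omega_b(p^*,p)\big)\le(m-r)R+\sum_j\Psi_m\Big(\frac{p_j+b_j}{1+tb_j}\Big).\label{key}
\end{align}
\end{Lemma}

\medskip\noindent{\em Choice of the Auxiliary RV}:
Change variables to $q_j=(p_j+b_j)/(1+tb_j)$, so that $p\ge p^*$ becomes $q\ge\mathbf 1$. Let $\lambda(q)$ be the expression in parentheses on the left of \eqref{key}. Differentiation shows that $\lambda$ is a bounded profile, with $\tilde a_j=(a_j^W-b_j)/(1+tb_j)\ge0$ in \eqref{slope}. Boundedness makes $\tilde a$ finite.

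Let $\tilde\gamma$ be the image of the coordinatewise maximum of $\gamma^+$ and $p^*$. Then $\mathbf 1\le\tilde\gamma\le\gamma^+$. From \eqref{gap}, \eqref{stor}, and $a^J\ge b$, we obtain
\begin{align}
\lambda(\tilde\gamma)\ge R,\qquad\sup_q\lambda(q)-\lambda(\tilde\gamma)\le\sigma_0.\label{red}
\end{align}
For $j=d,d-1,\dots,1$, define
\[
c_j=\min\Big\{\tilde a_j\big(\tilde\gamma_1,\dots,\tilde\gamma_j,q^{(t)}_{j+1},\dots,q^{(t)}_d\big),\ \frac{\tilde\gamma_j-1}{r-1}\Big\},\qquad q_j^{(m)}=1+(m-1)c_j.
\]
The second entry of the minimum is omitted if $r=1$. Note that $q^{(r)}\le\tilde\gamma$ and $q^{(r)}\le q^{(t)}$.

For $m\in\{r,t\}$, move from $\tilde\gamma$ to $q^{(m)}$ one coordinate at a time, in the order $d,\dots,1$. Coordinate $j$ can move up only if $m=t$, and then $\tilde a_j\ge c_j$ along the move. It can move down only if $c_j$ equals the first entry of the minimum, and then $\tilde a_j\le c_j$ along the move. Hence $\lambda(q^{(m)})\ge R+\omega_c(\tilde\gamma,q^{(m)})$. Insert this in \eqref{key}, and use that $c_j$ attains $\Psi_m(q_j^{(m)})$. The result is
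\begin{align}
rR\le\sum_j\Big(\frac12\log(1+mc_j)-\frac m2\log(1+c_j/\tilde\gamma_j)\Big).\label{almost}
\end{align}

Next, starting from $\tilde\gamma$, raise the coordinates to arbitrarily large values in the same order. Again $\tilde a_j\ge c_j$ along each move, so \eqref{red} gives $\frac12\sum_j\log(1+c_j/\tilde\gamma_j)\le\sigma_0$.

If $\gamma_j>1$, set $a_j=c_j\gamma_j/\tilde\gamma_j\ge c_j$. Otherwise $\tilde\gamma_j=1$, the $j$th term of \eqref{almost} is nonpositive, and we set $a_j=0$. This $a$ satisfies \eqref{goal}. \qed

\subsection{Achievability}

We first prove the extremal inequality for coupled readings.

\begin{Lemma}\label{lem3}
Let $\Xi_k=(\Xi_{kj})_{j\le d}$, $k\in[1:m]$, be arbitrarily dependent, with $\Xi_{kj}\in\R^n$. Suppose that $\E|\Xi_{kj}|^2\le n(1+\epsilon)$ and $h(\Xi_k)\ge\frac{nd}2\log2\pi e-n\epsilon$. Let $U_{kj}=\sqrt{a_j}\,\Xi_{kj}+N_{kj}$, with independent standard Gaussian noises. Then
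\[
\phi(a):=\frac1nI(\Xi_{1:m};U_{1:m})\ge\iota_m(a)-(1+d/2)\epsilon.
\]
\end{Lemma}

\begin{proof}
Let $e_j(a)\le1+\epsilon$ be the per-symbol minimum mean squared error of $\Xi_{kj}$ given $U_{1:m}$, averaged over $k$. The I-MMSE identity \cite{gsv} gives $\partial_j\phi=me_j/2$. For each $k$, we have $n\phi\ge h(\Xi_k)-h(\Xi_k|U_{1:m})$. The Gaussian maximum entropy bound and Jensen's inequality over $k$ then yield
\begin{align}
\phi(a)\ge-\epsilon-\frac12\sum_j\log e_j(a).\label{rd}
\end{align}
For $\eta>0$, the function $\phi-\iota_m+\eta\sum_ja_j$ attains its minimum over $\R_+^d$ at some $a^\circ$. If $a_j^\circ>0$, stationarity gives $e_j(a^\circ)\le1/(1+ma_j^\circ)$. So $e_j(a^\circ)\le(1+\epsilon)/(1+ma_j^\circ)$ for every $j$. By \eqref{rd}, the minimum is at least $-(1+d/2)\epsilon$. Let $\eta\to0$.
\end{proof}

Tuples with $R_S=0$ are achieved by a trivial code. Fix $a$ and $R_S$ with $0<rR_S<\min\{\kappa_r(a),\kappa_t(a)\}$. Since $\kappa_m(a)$ is concave in $m$ and $\kappa_0=0$,
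\begin{align}
m\sigma(a)+\min\{m,r\}R_S<\iota_m(a)\quad\text{for all }m\in[1:t].\label{slack}
\end{align}
For small $\epsilon>0$, set $M_S=\lceil e^{nR_S}\rceil$ and $M_J=\lceil e^{n(\sigma(a)+3\epsilon)}\rceil$. We write $\imath(\cdot\,;\cdot)$ for information densities.

\medskip\noindent{\em Generation of the Salt}:
The salt is a Poisson process $(\bar U_l,T_l)_{l\ge1}$, whose intensity is $P_U^n$ times Lebesgue measure on $\R_+$, together with independent uniform labels $(s_l,j_l)\in[1:M_S]\times[1:M_J]$.

\medskip\noindent{\em Encoding}:
The encoder finds the index $Q$ minimizing $T_le^{-\imath(X^n;\bar U_l)}$ and outputs $(S,J)=(s_Q,j_Q)$. By the Poisson functional representation \cite{leg}, given $X^n$, the point $\bar U_Q$ has law $P_{U|X}^n$ and the minimum is a standard exponential RV.

\medskip\noindent{\em Decoding}:
The decoder lists all $l$ with $T_l\le e^{n(I(X;U)+\epsilon)}$ and $\imath(Y^n;\bar U_l)\ge n(I(Y;U)-\epsilon)$. It outputs $s_l$ if exactly one listed index has $j_l=J$. The list contains $Q$ with probability tending to one, and its expected size is at most $e^{n(\sigma(a)+2\epsilon)}$. Hence the error probability vanishes.

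\medskip\noindent{\em Analysis of Reusability}:
Fix a coupling and a value of $Z^n$. All the following bounds are uniform in both, and $C$ denotes constants depending only on $d$. Let $\Xi_k=X_k^n-\E[X_k^n|Z^n]$. Condition on the event that $|\Xi_{kj}|^2/n\in[1-\epsilon,1+\epsilon]$ for all $k,j$. This changes the law by an exponentially small amount. Call the new law $P'$.

Up to known shifts, the selected points are the $U_k$ of Lemma \ref{lem3}. For $\mathcal T\subseteq[1:t]$ of size $m\ge1$, let $\imath_{\mathcal T}=\imath(\Xi_{\mathcal T};U_{\mathcal T})$ under $P'$. For fixed $\Xi_{\mathcal T}$, this is an $O(\sqrt n)$-Lipschitz function of the noise. It is therefore within $n\epsilon$ of $\E[\imath_{\mathcal T}|\Xi_{\mathcal T}]$, except with exponentially small probability.

Let $\mathcal E$ be any event determined by $\Xi_{\mathcal T}$ with $P'(\mathcal E)\ge e^{-n\epsilon}$. Given $\mathcal E$, each $\Xi_k$ lies in the above shell and has density at most $2e^{n\epsilon}$ times the Gaussian density. Lemma \ref{lem3}, with $C\epsilon$ in place of $\epsilon$, gives
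\[
\E[\imath_{\mathcal T}|\mathcal E]\ge I(\Xi_{\mathcal T};U_{\mathcal T}|\mathcal E)\ge n(\iota_m(a)-C\epsilon).
\]
So the event that $\E[\imath_{\mathcal T}|\Xi_{\mathcal T}]$ is below this bound has probability less than $e^{-n\epsilon}$.

Let $\mathcal C$ denote the $t$ unlabeled Poisson processes. Summing over the values of $Q_{\mathcal T}$, and using that $\Xi$ is independent of $\mathcal C$, gives $\E[e^{\imath_{\mathcal T}}P'(Q_{\mathcal T}|\mathcal C)]\le1$. By Markov's inequality, except with exponentially small probability,
\begin{align}
P'(Q_{\mathcal T}|\mathcal C)\le e^{-n(\iota_{|\mathcal T|}(a)-C\epsilon)}\quad\text{for all }\mathcal T\ne\emptyset.\label{minent}
\end{align}

We now use the distributed leftover hash argument \cite{wull}. Put $M_k=M_SM_J$ for $k\le r$ and $M_k=M_J$ for $k>r$. Two index tuples that agree exactly on $\mathcal T$ give the same $(S_{1:r},J_{1:t})$ with probability $\prod_{k\notin\mathcal T}M_k^{-1}$ over the labels. Discard the tuples violating \eqref{minent} and apply the Cauchy--Schwarz inequality. Given the salts, the mean variational distance of $(S_{1:r},J_{1:t})$ from uniform is then at most
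\[
\Big(\sum_{\mathcal T\ne\emptyset}e^{-n(\iota_{|\mathcal T|}(a)-C\epsilon)}\prod_{k\in\mathcal T}M_k\Big)^{1/2}
\]
plus an exponentially small term. By \eqref{slack}, the total is exponentially small when $\epsilon$ is small. The alphabets have size $e^{O(n)}$, so \eqref{reuse} follows from the continuity of entropy.

\medskip\noindent{\em Analysis of Privacy-Leakage}:
The salt is independent of the sources, so $I(X^n;J,B,Z^n)\le nI(X;Z)+\log M_J$.

For the CS model, append to $J$ the sum modulo $M_S$ of the chosen and generated keys. This adds $R_S$ to the storage rate. The sum is independent of the sources and of all outputs of the GS code. Hence the privacy leakage is unchanged, and the sums with $k>r$ reveal nothing about $S_{1:r}$. The sums with $k\le r$ are one-time pads, which preserve \eqref{reuse}. \qed

\section{Proofs of Lemmas \ref{lem1} and \ref{lem2}}

We construct a random coupling and reveal it gradually, while removing Gaussian side information. The resulting information density satisfies a differential equation in the limit, which we then analyze.

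\subsection{The Coupling}

Let $\alpha=(k,j)$ range over $[1:t]\times[1:d]$, and fix $\theta\in(0,1)$. Let $K$ be the $td\times td$ matrix with unit diagonal, entry $\theta$ between $(k,j)$ and $(k',j)$ for $k\ne k'$, and zeros elsewhere. Let $\psi$ be the density of $\mathcal N(0,K)$ with respect to $\mathcal N(0,I)$.

Draw $t$ readings conditionally independently given $Z^n$, and enroll them. Their normalized residuals $x=(x_\alpha)$ are independent and uniform on $\mathbb S$. For each $\alpha$, we generate orthonormal vectors $e_{\alpha,1},e_{\alpha,2},\dots$, and call $(e_{\alpha,i})_\alpha$ the $i$th \emph{row}. Let $\Pi_{\alpha,i}$ project onto the orthogonal complement of the first $i$ vectors, which has dimension $N=n-i$. For $x'\in\mathbb S^{td}$, define $u_{i+1}(x')\in\R^{td}$ by
\[
u_{\alpha,i+1}(x')=\Phi^{-1}\big(\Phi_N(e_{\alpha,i+1}\cdot x'_\alpha/|\Pi_{\alpha,i}x'_\alpha|)\big).
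\]
Here $\Phi$ is the standard Gaussian distribution function, and $\Phi_N$ is that of one coordinate of a uniform unit vector in $\R^N$.

If the vectors of row $i+1$ are independent and uniform in their subspaces, then $u_{i+1}(x)$ is standard Gaussian. We can therefore draw row $i+1$ with density $\psi(u_{i+1}(x))$ relative to this uniform law, and we do so.

For fixed rows and uniform $x'$, all the $u_{\alpha,i}(x')$ are i.i.d.\ standard Gaussian, because spherical coordinates are independent. Hence, given the first $i$ rows, $x$ has density $\prod_{l\le i}\psi(u_l(x))$ and is independent of the radii and $Z^n$. The block of $K$ for a fixed $k$ is the identity, so each $(x_{kj})_j$ remains uniform. Thus \emph{conditioning on the rows produces a coupling}, and \eqref{reuse} applies to it.

Fix $m\in\{0,r,t\}$. Let $\mu$ be the law of $x$ given $(Z^n,\bJ_{1:t},S_{1:m})$, which is a product over $k$. For $\bp\in[1,\beta]^{td}$, with $\beta$ fixed, put $h_\alpha=p_\alpha-1$ and $y_\alpha=\sqrt{h_\alpha}x_\alpha+G_\alpha$. The \emph{data} at $(i,\bp)$ consist of $(Z^n,\bJ_{1:t},S_{1:m})$, the first $i$ rows, and the vectors $\Pi_{\alpha,i}y_\alpha$. The posterior is proportional to $\mathcal L_i\,d\mu$, where
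\[
\mathcal L_i(x')=\prod_{l\le i}\psi(u_l(x'))\,\exp\sum_\alpha\Big(\sqrt{h_\alpha}\,y_\alpha\cdot\Pi_{\alpha,i}x'_\alpha-\frac{h_\alpha}2|\Pi_{\alpha,i}x'_\alpha|^2\Big).
\]
Write $\langle\cdot\rangle$ for posterior averages. Given the data, $x$ is distributed as one more posterior sample. Define
\begin{align*}
F_i&=\log\mathcal L_i(x)-\log\int\mathcal L_i\,d\mu, & f_n(i/n,\bp)&=\frac1n\E_GF_i,\\
\varepsilon_\alpha&=\Pi_{\alpha,i}(x_\alpha-\langle x'_\alpha\rangle), & v_\alpha&=|\varepsilon_\alpha|^2/N,\qquad\bar v_\alpha=\E_Gv_\alpha.
\end{align*}
Gaussian integration by parts gives
\begin{align}
\partial_\alpha f_n:=\frac{\partial f_n}{\partial p_\alpha}=\frac{1-i/n}2\,\bar v_\alpha\in[0,2].\label{grad}
\end{align}

At $\bp=\mathbf 1$, Bayes' rule relates the functions for $0$ and for $m\in\{r,t\}$:
\[
n\big(f_n^{(0)}-f_n^{(m)}\big)=\log\frac{P(S_{1:m}|Z^n,\bJ_{1:t},\text{rows})}{P(S_{1:m}|Z^n,\bJ_{1:t})}.
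\]
The numerator is at most the conditional probability $P_r$ of $S_{1:r}$. By \eqref{reuse}, $\log(M_S^rP_r)$ has mean $o(n)$, and its negative part has mean at most one. The denominator is below $M_S^{-m}e^{-s}$ with probability at most $e^{-s}$. Hence, uniformly in $i$,
\begin{align}
\E\big(f_n^{(0)}(i/n,\mathbf 1)-f_n^{(m)}(i/n,\mathbf 1)-(m-r)R\big)^+\to0.\label{end}
\end{align}

\subsection{Finite-Length Estimates}

Fix $T<1$ and let $i\le Tn$. Let $\mathsf C$ be the posterior covariance of $(\Pi_{\alpha,i}x'_\alpha)_\alpha$. The formula for the derivative of the mean squared error \cite{pp} reads $\partial_\alpha\E\operatorname{tr}\mathsf C_{\alpha\alpha}=-\E\|\mathsf C_{\alpha\alpha}\|_F^2$. Since $\operatorname{tr}\mathsf C_{\alpha\alpha}\le n$ and $\|\mathsf C\|_F\le\sum_\alpha\|\mathsf C_{\alpha\alpha}\|_F$, we get $\int\E\|\mathsf C\|_F^2\,d\bp=O(n)$.

Call $(i,\bp)$ \emph{good} if $\E\|\mathsf C\|_F^2\le n^{6/5}$ for each $m$. For every $i$, the other $\bp$ have measure $O(n^{-1/5})$. Below, $o_P(1)$ tends to zero in probability, uniformly over good points.

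\medskip\noindent{\em Orthogonality and Concentration}:
Let $w$ be a function of the data with $\E|w|^2=O(n)$. Let $\varepsilon'$ be defined like $\varepsilon$ from an independent posterior sample. Conditioning on the data gives $\E|\varepsilon_\alpha\cdot w|\le\E[|w|\|\mathsf C\|_F^{1/2}]$ and $\E(\varepsilon_\alpha\cdot\varepsilon_\alpha')^2\le\E\|\mathsf C\|_F^2$. Therefore
\begin{align}
\varepsilon_\alpha\cdot w/N=o_P(1),\qquad\varepsilon_\alpha\cdot\varepsilon'_\alpha/N=o_P(1).\label{orth}
\end{align}
Next, $\nabla_{G_{\alpha'}}|\varepsilon_\alpha|^2=-2\sqrt{h_{\alpha'}}\,\mathsf C_{\alpha'\alpha}\varepsilon_\alpha$, whose mean norm is $O(\E\|\mathsf C\|_F^{3/2})=O(n^{9/10})$. The Gaussian inequality $\E|g-\E g|\le\sqrt{\pi/2}\,\E|\nabla g|$ \cite{pisier} yields
\begin{align}
v_\alpha=\bar v_\alpha+o_P(1).\label{conc}
\end{align}

\medskip\noindent{\em Monotonicity}:
By \eqref{orth}, any data-based estimate of $\Pi_{\alpha,i}x_\alpha$ with second moment $O(n)$ has normalized squared error at least $v_\alpha-o_P(1)$. Since $x_\alpha$ is uniform given the rows, $|\Pi_{\alpha,i}x_\alpha|^2/N=1+o_P(1)$. Hence the best linear estimate from $\Pi_{\alpha,i}y_\alpha$ has error $1/p_\alpha+o_P(1)$.

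Now let $\bp'\ge\bp$ and $m'\ge m$, and put $s=p'_\alpha-p_\alpha$. Realize the data for $(m',\bp')$ by adding keys and independent Gaussian observations, of signal-to-noise ratio $s$ for $\alpha$, to the data for $(m,\bp)$. Correct the old posterior mean by a constant $c$ times the innovation of the new observation. This gives error $(1-c\sqrt s)^2v_\alpha+c^2+o_P(1)$. Minimize over a fine finite set of $c$ and use \eqref{conc}. At good points, we obtain
\begin{align}
\bar v_\alpha^{(m)}(\bp)\le\frac1{p_\alpha}+o_P(1),\qquad
\bar v_\alpha^{(m')}(\bp')\le\frac{\bar v^{(m)}_\alpha(\bp)}{1+s\,\bar v^{(m)}_\alpha(\bp)}+o_P(1).\label{mono}
\end{align}

\medskip\noindent{\em One Row}:
For $0\le v_\alpha\le1/p_\alpha$, define
\begin{align}
\mathcal H(\bp,\bv)=\frac12\log\det\big(I+[\bv](K^{-1}-[\bp])\big).\label{ham}
\end{align}
Larger arguments $v_\alpha$ are truncated to $1/p_\alpha$. The determinant is that of $[\bv]^{1/2}K^{-1}[\bv]^{1/2}+I-[\bv][\bp]\succ0$, so $\mathcal H$ is smooth on this compact set. Let $\mathcal G_i$ be generated by $(x,W_{1:t},Z^n,G)$ and the first $i$ rows, and let $\Delta=F_{i+1}-F_i$. We claim that $\E\Delta^2=O(1)$ at all points, and that at good points
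\begin{align}
\E[\Delta|\mathcal G_i]=\mathcal H(\bp,\bv)+o_P(1).\label{row}
\end{align}

Put $\xi_\alpha(x')=e_{\alpha,i+1}\cdot x'_\alpha$ and $\eta_\alpha=e_{\alpha,i+1}\cdot y_\alpha$. Then $\Delta=\log(\ell(x)/\langle\ell\rangle)$, where
\[
\ell(x')=\psi(u_{i+1}(x'))\exp\sum_\alpha\Big(-\sqrt{h_\alpha}\,\eta_\alpha\xi_\alpha(x')+\frac{h_\alpha}2\xi_\alpha(x')^2\Big).
\]
Let $\mathbb Q$ be the law under which the new row is uniform. The true law has density $\psi(u_{i+1}(x))$ relative to $\mathbb Q$. This density is bounded in $L^{1+c}(\mathbb Q)$ for some $c>0$.

Under $\mathbb Q$, the vector $x$ is still a posterior sample given the data and the new row. Integrating out $e_{\alpha,i+1}\cdot G_\alpha$ gives $\E_{\mathbb Q}\langle\ell\rangle=\E_{\mathbb Q}\ell(x)=1$. Also, $\log\ell(x)$ is quadratic in uniformly sub-Gaussian variables, and $\log\langle\ell\rangle\ge\langle\log\ell\rangle$. Hence all moments of $\Delta$ are bounded under $\mathbb Q$. By H\"older's inequality, they are bounded under the true law as well.

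To prove \eqref{row}, write $v_\alpha=1/(p_\alpha+a_\alpha)$ and consider the finite-dimensional model
\begin{align}
\xi\sim\mathcal N(0,I),\qquad\eta_\alpha=\sqrt{h_\alpha}\,\xi_\alpha+g_\alpha,\qquad\zeta_\alpha=\sqrt{a_\alpha}\,\xi_\alpha+g'_\alpha.\label{toy}
\end{align}
The noises are independent and standard Gaussian, and $a_\alpha=\infty$ means that $\xi_\alpha$ is observed.

Let $\hat x=\Pi_{\alpha,i}\langle x'_\alpha\rangle$, and take finitely many posterior samples. By \eqref{orth}, the following hold after division by $N$, up to $o_P(1)$:
\[
|\hat x|^2=1-v_\alpha,\qquad\hat x\cdot y_\alpha=\sqrt{h_\alpha},\qquad|\Pi_{\alpha,i}y_\alpha|^2=p_\alpha.
\]
In the same sense, the errors of $x$ and of the samples have squared norm $v_\alpha$, and are orthogonal to each other, to $\hat x$, and to $y_\alpha$.

Under $\mathbb Q$, the projections of these vectors on $e_{\alpha,i+1}$ are asymptotically Gaussian with these covariances, independently over $\alpha$. They are exactly the covariances of the posterior mean, of $\eta_\alpha$, and of the posterior errors in \eqref{toy}. Moreover, $u_{\alpha,i+1}-\xi_\alpha=o_P(1)$ at $x$ and at each sample.

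The variable $\ell(x)$ and its limit in law both have mean one, so $\ell(x)$ is uniformly integrable. Thus $\langle\ell\rangle$ is approximated in $L^1(\mathbb Q)$, uniformly in $n$, by an average over finitely many samples. It follows that, given $\mathcal G_i$, the $\mathbb Q$-law of $(\psi(u_{i+1}(x)),\ell(x),\langle\ell\rangle)$ approaches its counterpart in \eqref{toy}. The moment bounds let us pass to the expectation of $\psi\Delta$.

In \eqref{toy}, weighting by $\psi$ changes the law of $\xi$ to $\mathcal N(0,K)$. The ratio $\ell/\langle\ell\rangle$ equals $p_K(\xi|\zeta)/p_I(\xi|\zeta,\eta)$, where the subscript is the prior covariance. The denominator is a product over $\alpha$, and the weighting preserves the marginal law for each $\alpha$. The mean logarithm of the ratio is therefore
\[
\frac12\log\det(K^{-1}+[\ba])-\frac12\sum_\alpha\log(p_\alpha+a_\alpha)=\mathcal H(\bp,\bv).
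\]
The case $v_\alpha=0$ follows by continuity. This proves \eqref{row}.

By Doob's inequality, the partial sums of $\Delta-\E[\Delta|\mathcal G_i]$ are $O(\sqrt n)$. Averaging over $G$ and using \eqref{conc} gives
\begin{align}
\E\int\max_{i\le Tn}\Big|f_n(i/n,\bp)-f_n(0,\bp)-\frac1n\sum_{l<i}\mathcal H\big(\bp,\bar\bv(l/n,\bp)\big)\Big|\,d\bp\to0.\label{sum}
\end{align}

\subsection{The Limiting Equation}

Fix $(\lambda_J,\lambda_W)$ in the support of $\nu$. Before conditioning on the rows, the $t$ enrollments are i.i.d.\ given $Z^n$. By Jensen's inequality, all their pairs \eqref{prof} lie in any given neighborhood of $(\lambda_J,\lambda_W)$ with probability bounded away from zero.

The error in \eqref{sum} vanishes in mean. So do the errors in \eqref{end} and \eqref{mono}, once integrated over $\tau=i/n\le T$, $\bp$, and $\bp'$. The same is true of \eqref{mono} at $i=0$. Use Markov's inequality and a diagonal argument over the neighborhoods and $T\uparrow1$. We can then select one realization for each $n$ so that all these errors vanish and all $t$ pairs converge to $(\lambda_J,\lambda_W)$.

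By \eqref{grad} and \eqref{sum}, a subsequence of $f_n$ converges locally uniformly on $\tau<1$ to a Lipschitz function $f$. For each $\tau$, the function $\bar v_\alpha$ converges weakly to $2\partial_\alpha f/(1-\tau)$, which we denote by $v_\alpha$ from now on.

This convergence is strong. Indeed, average the second inequality of \eqref{mono} over $\bp'\in\bp+[0,c]^{td}$. It shows that $\bar v_\alpha$ is asymptotically at least the local average of $v_\alpha$. Letting $c\to0$ gives $(v_\alpha-\bar v_\alpha)^+\to0$ in $L^1$, and weak convergence then gives convergence in $L^1$.

All the relations therefore pass to the limit. In particular, \eqref{mono} says that $a_\alpha=1/v_\alpha-p_\alpha$ lies in $[0,\infty]$ and is nondecreasing in $\bp$ and in $m$.

\begin{proof}[Proof of Lemma \ref{lem1}]
Apply this argument at $i=0$, with $m\in\{0,t\}$ and arbitrarily large $\beta$. It gives \eqref{slope} and $a^J\le a^W$ almost everywhere. Equivalently, $\lambda_W-\lambda_J$ is nondecreasing, and each $\lambda$ is nondecreasing and supermodular, with $p_je^{-2\lambda}$ nondecreasing and concave in $p_j$. By continuity, these properties hold on every line. Hence the assertions hold everywhere for the right derivatives.
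\end{proof}

For $t=1$, Lemma \ref{lem2} holds with $b=0$, because $\lambda_W(p)\le\frac12\sum_j\log p_j=\sum_j\Psi_1(p_j)$. From now on, let $t\ge2$, and let $\beta$ be the common diagonal entry of $K^{-1}$. Note that $\beta\to\infty$ as $\theta\to1$. Put
\begin{align*}
L_m&=\frac{1-\tau}2\sum_\alpha\log p_\alpha-\frac\tau2\log\det K-f^{(m)},\\
\Gamma(\bp,\ba)&=\mathcal H(\bp,\bv)+\frac12\log\det(K[\bp])=\frac12\log\det(I+K[\ba])-\frac12\sum_\alpha\log(1+a_\alpha/p_\alpha).
\end{align*}
Call a Lipschitz function $L$ on $[0,1]\times[1,\beta]^{td}$ a \emph{solution} if, almost everywhere,
\begin{align}
\partial_\alpha L=\frac{1-\tau}2\Big(\frac1{p_\alpha}-\frac1{p_\alpha+a_\alpha}\Big),\qquad\partial_\tau L=-\Gamma(\bp,\ba),\label{hj}
\end{align}
with $\ba\in[0,\infty]^{td}$ nondecreasing in $\bp$. At $\tau=1$, a solution does not depend on $\bp$, and we write $L(1)$ for its value. We have shown that $L_0,L_r,L_t$ are solutions, that $\ba^{(m)}\ge\ba^{(0)}$, and that
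\begin{align}
L_m(0,\bp)&=\sum_{k\le m}\lambda_W(p_{k\cdot})+\sum_{k>m}\lambda_J(p_{k\cdot}),\label{init}\\
L_m(1)-L_0(1)&\le(m-r)R\qquad\text{for }m\in\{r,t\}.\label{final}
\end{align}

\subsection{Proof of Lemma \ref{lem2}}

We use the following consequence of integration by parts twice. Suppose that $c(p)+Cp$ is nondecreasing on $[1,\beta]$ and that $c(1+)\ge0\ge c(\beta-)$. Then, for every Lipschitz $w\ge0$,
\begin{align}
\int_1^\beta c\,w'\,dp\le C\int_1^\beta w\,dp.\label{ibp}
\end{align}

Let $\pi_\alpha$ be the reciprocal of the variance of $\xi_\alpha$ given $(\zeta_{\alpha'})_{\alpha'\ne\alpha}$ in \eqref{toy}, under the prior $\mathcal N(0,K)$. It lies in $[1,\beta]$ and is nondecreasing in $\ba$. By the chain rule for mutual information, the dependence of $\Gamma$ on $a_\alpha$ alone is
\begin{align}
\Gamma=\text{const}+\frac12\log\frac{1+a_\alpha/\pi_\alpha}{1+a_\alpha/p_\alpha}.\label{sign}
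\end{align}

\medskip\noindent{\em Uniqueness and Symmetry}:
By \eqref{sign}, $\partial\mathcal H/\partial v_\alpha$ is nonnegative at $p_\alpha=1$ and nonpositive at $p_\alpha=\beta$. By \eqref{ham},
\[
\frac{\partial^2\mathcal H}{\partial v_\alpha\partial v_{\alpha'}}=-\frac12\mathsf M_{\alpha\alpha'}^2\le0,\qquad
\mathsf M=(K^{-1}-[\bp])\big(I+[\bv](K^{-1}-[\bp])\big)^{-1},
\]
where we used that $\mathsf M$ is symmetric. The difference $w$ of two solutions satisfies
\[
\partial_\tau|w|=\frac2{1-\tau}\sum_\alpha c_\alpha\partial_\alpha|w|,\qquad
c_\alpha=\int_0^1\frac{\partial\mathcal H}{\partial v_\alpha}\big(\bp,s\bv+(1-s)\bv'\big)ds.
\]
Both $\bv$ and $\bv'$ are nonincreasing in $\bp$. Hence $c_\alpha$, as a function of $p_\alpha$, meets the hypotheses of \eqref{ibp}. This gives $\frac d{d\tau}\int|w|\le\frac C{1-\tau}\int|w|$, so a solution is determined by its initial value. By \eqref{init}, $L_m$ is therefore invariant under permutations of the enrollments within $[1:m]$ and within $[m+1:t]$.

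Consider the subspace on which $p_{k\cdot}$ is constant within each of these groups. It is a union of lines with direction $\mathbf 1$. A bounded monotone function on the open box is continuous, as a function of all its variables, at all but countably many points of each such line. Thus $\bv(\tau,\cdot)$ is continuous at almost every point of the subspace. At these points, it is constant within groups by symmetry. Average \eqref{hj} over small cubes and use dominated convergence. We conclude that \eqref{hj} also holds almost everywhere on the subspace, with $\ba$ constant within groups.

\medskip\noindent{\em The System Without Keys}:
For $p\in[1,\beta]^d$ and $a\in[0,\infty]^d$, let $g(p,a)$ be the value of $\Gamma$ when every enrollment has parameters $(p,a)$. In this case $\pi_{(k,j)}=\pi(a_j)$, where
\[
\frac1{\pi(b)}=1-\frac{(t-1)\theta^2b}{1+(1+(t-2)\theta)b}.
\]
The function $\pi$ is an increasing M\"obius bijection from $[0,\infty]$ to $[1,\beta]$. By \eqref{sign}, $g(p,\cdot)$ is maximized at $a_j=\pi^{-1}(p_j)$. Call the maximum $g^*(p)$, and set
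\[
\Omega(\tau,p)=L_0(\tau,p,\dots,p)-(1-\tau)g^*(p).
\]
Since $\Gamma$ is Lipschitz in $\bv$, we have, almost everywhere,
\begin{align}
\partial_j\Omega=\frac{t(1-\tau)}2\Big(\frac1{p_j+\pi^{-1}(p_j)}-\frac1{p_j+a_j^{(0)}}\Big),\qquad
0\le\partial_\tau\Omega=g^*-g\le\frac{C|\nabla\Omega|}{1-\tau}.\label{om}
\end{align}
The function $\partial_j\Omega$ meets the hypotheses of \eqref{ibp} in $p_j$. Taking $w=e^{s\Omega}$ with $s>0$ gives $s\int(\partial_j\Omega)^2e^{s\Omega}\le C\int e^{s\Omega}$. By \eqref{om} and the Cauchy--Schwarz inequality,
\[
\frac d{d\tau}\,\frac1s\log\int e^{s\Omega}dp\le\frac C{(1-\tau)\sqrt s}.
\]
Letting $s\to\infty$ shows that $\max_p\Omega$ is nonincreasing in $\tau$. But $\Omega$ itself is nondecreasing in $\tau$. Hence a maximizer $p^*$ of $\Omega(0,\cdot)$ is a maximizer for every $\tau$, and
\begin{align}
L_0(1)=t\lambda_J(p^*)-g^*(p^*).\label{hl}
\end{align}

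Each block of $K$ has trace $t$, which implies $g^*(p)\ge\sum_j\Psi_t(p_j)$. Since $\Omega(0,p^*)\ge\Omega(0,\mathbf 1)=0$, we get $\sum_j\Psi_t(p_j^*)\le t\sup\lambda_W$. The function $\Psi_t$ is nonnegative and tends to infinity. So $p^*$ is bounded uniformly in $\theta$, and $p_j^*<\beta$ when $\theta$ is close to one.

Put $b_j=\pi^{-1}(p_j^*)$. Suppose that $a_j^{(0)}(\tau,p)<b_j$ at some $p>p^*$. Then $p_j^*>1$, and monotonicity and \eqref{om} give $\partial_j\Omega<0$ near $p^*$. This contradicts maximality. Hence, for almost every $\tau$,
\begin{align}
a^{(m)}_{(k,j)}\ge a^{(0)}_{(k,j)}\ge b_j\quad\text{whenever }\bp>(p^*,\dots,p^*).\label{floor}
\end{align}
The same argument at $\tau=0$ gives $a^J(p)\ge b$ for $p>p^*$.

\medskip\noindent{\em The System With $m$ Keys}:
Let $p\ge p^*$, and let $\bp$ assign $p$ to the first $m$ enrollments and $p^*$ to the others. Integrate \eqref{hj} over $\tau$ at generic points of the symmetric subspace slightly above $\bp$, and let these points tend to $\bp$. By \eqref{floor},
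\begin{align}
L_m(1)\ge m\lambda_W(p)+(t-m)\lambda_J(p^*)-\sup_{\ba}\Gamma(\bp,\ba).\label{low}
\end{align}
The supremum is over $\ba\ge\mathbf b:=(b,\dots,b)$ that are constant within the two groups.

For such $\ba$, we have $\pi_{(k,j)}\ge\pi(b_j)=p_j^*$. By \eqref{sign}, it is optimal to take $a_{(k,j)}=b_j$ for $k>m$. Write $\ba=\mathbf b+\mathbf s$, where $s_{(k,j)}=s_j\ge0$ for $k\le m$ and $s_{(k,j)}=0$ otherwise. With $\Sigma=(K^{-1}+[\mathbf b])^{-1}$,
\[
\Gamma(\bp,\ba)-g^*(p^*)=m\,\omega_b(p^*,p)+\frac12\log\det(I+\Sigma[\mathbf s])-\frac m2\sum_j\log\Big(1+\frac{s_j}{p_j+b_j}\Big).
\]
By \eqref{final}, \eqref{hl}, and \eqref{low}, the left side of \eqref{key} is at most $(m-r)R$ plus the supremum over $s$ of the last two terms.

Finally, let $\theta\to1$ along a sequence on which $p^*$ converges. The profiles do not depend on $\theta$. In the limit, $p^*=\mathbf 1+(t-1)b$, and every entry of the $j$th block of $\Sigma$ tends to $1/(1+tb_j)$. The relevant $m\times m$ submatrix has one eigenvalue tending to $m/(1+tb_j)$ and $m-1$ eigenvalues tending to zero. For $m\ge2$, this keeps the maximizing $s_j$ bounded. For $m=1$, the convergence is uniform in $s_j$. In both cases the supremum tends to $\sum_j\Psi_m((p_j+b_j)/(1+tb_j))$. This proves the lemma for $p>p^*$, and continuity of the profiles extends it to $p\ge p^*$. \qed

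\section{Proof of Corollary \ref{cor1}}

For $r=t$, maximize $\kappa_t$ in each coordinate. The optimum is $a_j=(\gamma_j-1)^+/(t-1)$, which gives the first expression in \eqref{renyi}. The second is a Gaussian integral.

Now let $r=d=1$ and $\gamma>1$. The difference $\kappa_t-\kappa_1$ has the sign of $1+ta-(1+a)(1+a/\gamma)^{t-1}$. This function is strictly concave, vanishes at zero with positive slope, and tends to $-\infty$. So $a_t$ exists and is unique, and $\kappa_t\ge\kappa_1$ exactly on $[0,a_t]$.

At $a^*=(\gamma-1)/(t-1)$ and for $m\le t$,
\[
\kappa_m-\kappa_{m-1}=\frac12\log\Big(1+\frac{a^*}{1+(m-1)a^*}\Big)-\frac12\log\Big(1+\frac{a^*}\gamma\Big)\ge0.
\]
Hence $a^*\le a_t$. Beyond $a_t$, the function $\kappa_t$ therefore decreases while $\sigma$ increases, so such $a$ add nothing to the regions. On $[0,a_t]$, the constraints are those for $t=1$. Since $\kappa_1$ is increasing, \eqref{cut} follows.

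With $a=x/t$, the concave function above converges locally uniformly to $1+x-e^{x/\gamma}$, which changes sign at its positive root. Hence $ta_t$ tends to that root, and $t\kappa_1(a_t)\to\frac x2(1-1/\gamma)$. \qed

\end{document}
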